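\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sign}{sign}

\title{Error Bounds for Limited-Precision Stochastic Rounding:\\
A Short Proof for Horner's Algorithm and Pairwise Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) with finitely many random bits is slightly biased, so
the martingale analysis of classical SR does not apply to it directly. El Arar,
Fasi, Filip, and Mikaitis [arXiv:2603.24161] bounded the errors of Horner's
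algorithm and of pairwise summation under this limited-precision SR by splitting
off the bias and invoking a separate martingale theorem for each algorithm. We
obtain both bounds from one short, self-contained argument: we estimate the
exponential moment of a single product of rounding factors, bias included, and
then average by convexity. We work in the same model, with fresh random bits for
each operation and no underflow or overflow. The argument also halves the
probabilistic term of each bound without increasing the bias term.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic rounding~\cite{cfhm22} (SR) chooses at random between the two
floating-point neighbours of a real number, so that rounding errors tend to
cancel. Along a chain of $m$ operations in precision $p$, the error is then of
order at most $\sqrt m\,u_p$ with high probability, against $mu_p$ in the worst
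case. Here $u_k:=2^{1-k}$, and these orders of magnitude assume $mu_p\le1$.

Hardware can spend only a finite number $r$ of random bits on each rounding, and
this leaves a bias of order $u_{p+r}$. El Arar et al.~\cite{effm25} formalized
this limited-precision SR and analysed recursive summation and inner products.
In~\cite{effm26} they treated Horner's algorithm and pairwise summation. Their
proof has two stages. First, the rounding errors are centred, and each product
of rounding factors is expanded over the subsets of its indices to isolate the
bias~\cite[Sec.~3]{effm25}. Second, the centred part is bounded by applying the
Azuma--Hoeffding inequality to a martingale built for the algorithm at hand, in
the manner of Ipsen and Zhou~\cite{iz20}. For Horner's algorithm, this requires
rescaling the partial errors by powers of the argument and estimating odd and
even steps separately~\cite[Sec.~4.1.2]{esop23}. For pairwise summation, the
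operations are grouped by levels of the tree~\cite[Thm.~3.5]{esop24}. Under
classical SR, de Oliveira Castro et al.~\cite{deps25} unify the two
constructions by an induction over the computation graph.

An older approach, due to Higham and Mary~\cite{hm19} and extended to SR by
Connolly et al.~\cite{chm21}, studies one product of rounding factors at a time.
It combines $n$ products by a union bound, which replaces $\ln(2/\lambda)$ by
$\ln(2n/\lambda)$ at failure probability $\lambda$. El Arar et
al.~\cite[Secs.~3 and~4.2]{esop23} instead add the standard deviations of the
products. This avoids the union bound, but gives $1/\sqrt\lambda$ in place of
$\sqrt{\ln(2/\lambda)}$.

Here we show that studying one product at a time is enough to prove Theorems~1
and~2 of~\cite{effm26} in full. The normalized error is a weighted average of
the signed errors of the products, and a common bound on exponential moments
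survives averaging, whatever the dependence between the terms. The bias is just
the linear term in the exponent. Hence we need no centring, no subset expansion,
and no martingale or estimate of intermediate values for either algorithm.
Assuming fresh random bits and no underflow or overflow, we recover both
theorems for all problem sizes and all $0<\lambda<1$, with a smaller constant.

The probabilistic tools are classical, and we prove what we use.
Lemma~\ref{lem:one} is Hoeffding's lemma~\cite{hoef63} for a rounding error. We
iterate it as in the proof of the Azuma--Hoeffding
inequality~\cite{azum67,hoef63}, and meet the same geometric sum of squares as
in~\cite{iz20,esop23}. Averaging dependent variables by convexity is also a
device of Hoeffding~\cite[Sec.~5]{hoef63}. Our contribution is to observe that
these steps replace both stages of the earlier proof.

\section{Stochastic Rounding}
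\label{sec:sr}

Let $p$ and $r$ be positive integers, and let $\FF$ consist of zero and the
normal binary floating-point numbers of precision $p$. As in the relative error
model of~\cite{effm25,effm26}, underflow and overflow are excluded. For real
$z\notin\FF$, let $z_-<z<z_+$ be its neighbours in $\FF$, and let
$\fl_{p+r}(z)\in[z_-,z_+]$ be its truncation to $p+r$ significant bits.

\begin{definition}[Limited-precision stochastic rounding~\cite{effm25}]
If $z\in\FF$, then $\SR_{p,r}(z)=z$. Otherwise,
\[
\SR_{p,r}(z)=
\begin{cases}
z_+, & \text{with probability } q_r(z),\\
z_-, & \text{with probability } 1-q_r(z),
\end{cases}
\qquad
q_r(z)=\frac{\fl_{p+r}(z)-z_-}{z_+-z_-}.
\]
\end{definition}

We write $\SR_{p,r}(z)=z(1+\delta)$, with $\delta=0$ if $z\in\FF$. The next
lemma is all we need to know about one rounding.

\begin{lemma}
\label{lem:one}
For fixed $z$, we have $\abs\delta\le u_p$ and
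\[
\EE\,e^{w\delta}\le\exp\bigl(u_{p+r}\abs w+u_p^2w^2/8\bigr)
\qquad\text{for all } w\in\mathbb R.
\]
\end{lemma}

\begin{proof}
We may assume $z\notin\FF$. Since $z_+-z_-\le u_p\abs z$, the two values of
$\delta$ are at most $u_p$ apart. They have opposite signs, so
$\abs\delta\le u_p$. Since $\EE\,\SR_{p,r}(z)=\fl_{p+r}(z)$, we also have
$\abs{\EE\,\delta}\le u_{p+r}$.

The function $f(w)=\ln\EE\,e^{w\delta}$ satisfies $f(0)=0$ and
$f'(0)=\EE\,\delta$. Moreover, $f''(w)$ is the variance of $\delta$ after its
two probabilities are reweighted in proportion to $e^{w\delta}$. If they become
$q$ and $1-q$, then $f''(w)\le q(1-q)u_p^2\le u_p^2/4$. Taylor's theorem gives
the claim.
\end{proof}

Now consider a fixed sequence of operations on fixed inputs, each rounded by
$\SR_{p,r}$, and let $\delta_1,\dots,\delta_N$ be the relative errors in order
of execution. Throughout the paper, each rounding uses fresh random bits,
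independent of the earlier ones. The first $k-1$ roundings determine the number
to be rounded at step $k$, so Lemma~\ref{lem:one} applies to $\delta_k$
conditionally on them.

Let $\gamma_m(u)=(1+u)^m-1$ and, for $0<\lambda<1$, let
\begin{equation}
\label{eq:U}
U_m=\tfrac12\sqrt{u_p\gamma_{2m}(u_p)}\sqrt{\ln(2/\lambda)}
+2^{-r}\gamma_m(u_p).
\end{equation}
The second term is at most the bias term of~\cite{effm26}, because a geometric
sum and the binomial theorem give
\begin{equation}
\label{eq:bias}
2^{-r}\gamma_m(u_p)
=u_{p+r}\sum_{j=0}^{m-1}(1+u_p)^j
\le m\,u_{p+r}(1+u_p)^{m-1}
\le\gamma_m(u_p+u_{p+r})-\gamma_m(u_p).
\end{equation}
Both theorems will be instances of the following result.

\begin{lemma}
\label{lem:main}
Let $c_i$ be finitely many fixed real numbers, and let
$K_i\subseteq\{1,\dots,N\}$ be fixed sets with at most $m$ elements each. Put
\begin{equation}
\label{eq:form}
y=\sum_i c_i,\qquad
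\widehat y=\sum_i c_i\prod_{k\in K_i}(1+\delta_k).
\end{equation}
For any $0<\lambda<1$, we have $\abs{\widehat y-y}\le U_m\sum_i\abs{c_i}$ with
probability at least $1-\lambda$.
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and $S=\sum_i\abs{c_i}>0$, as otherwise
$\widehat y=y$. Write
\[
\psi_K=\prod_{k\in K}(1+\delta_k),\qquad
b=2^{-r}\gamma_m(u_p),\qquad
\sigma=\sqrt{u_p\gamma_{2m}(u_p)/8}.
\]

\emph{One product.} Let $t\in\mathbb R$, and suppose that $K$ has $j$ elements,
all smaller than $k$. Then $\psi_{K\cup\{k\}}=\psi_K+\psi_K\delta_k$, where
$\psi_K$ is determined by the first $k-1$ roundings and
$\abs{\psi_K}\le(1+u_p)^j$. Conditioning on these roundings and applying
Lemma~\ref{lem:one} with $w=t\psi_K$ gives
\[
\EE\,e^{t(\psi_{K\cup\{k\}}-1)}
\le\exp\bigl(u_{p+r}(1+u_p)^j\abs t+u_p^2(1+u_p)^{2j}t^2/8\bigr)\,
\EE\,e^{t(\psi_K-1)}.
\]
Start from $\psi_\emptyset=1$ and insert the elements of $K_i$ in increasing
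order. Since
\[
\sum_{j=0}^{m-1}u_{p+r}(1+u_p)^j=b,\qquad
\sum_{j=0}^{m-1}u_p^2(1+u_p)^{2j}
=\frac{u_p\gamma_{2m}(u_p)}{2+u_p}\le4\sigma^2,
\]
we obtain $\EE\,e^{t(\psi_{K_i}-1)}\le e^{b\abs t+\sigma^2t^2/2}$ for every $i$
and every real $t$.

\emph{Averaging.} The normalized error $Z=(\widehat y-y)/S$ is the average of
the variables $\sign(c_i)(\psi_{K_i}-1)$ with weights $\abs{c_i}/S$. By
convexity of the exponential,
\[
\EE\,e^{tZ}
\le\sum_i\frac{\abs{c_i}}{S}\,\EE\,e^{t\sign(c_i)(\psi_{K_i}-1)}
\le e^{b\abs t+\sigma^2t^2/2}
\qquad\text{for all } t\in\mathbb R.
\]
Choose $t=\sqrt{2\ln(2/\lambda)}/\sigma$, so that $U_m=b+\sigma^2t$. For either
sign, Markov's inequality yields
\[
\mathbb P(\pm Z>U_m)\le e^{-tU_m}\,\EE\,e^{\pm tZ}
\le e^{-\sigma^2t^2/2}=\lambda/2.\qedhere
\]
\end{proof}

\section{Horner's algorithm}
\label{sec:horner}

Let $P(x)=\sum_{i=0}^na_ix^i$, with $x,a_0,\dots,a_n\in\FF$. When every
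multiplication and addition is rounded by $\SR_{p,r}$, Horner's algorithm
returns $\widehat P(x)=\widehat v_n$, where
\begin{equation}
\label{eq:horner}
\widehat v_0=a_n,\qquad
\widehat v_j=\bigl(\widehat v_{j-1}\,x\,(1+\delta_{2j-1})+a_{n-j}\bigr)
(1+\delta_{2j}),\quad 1\le j\le n.
\end{equation}
For $P(x)\ne0$, the condition number is
$\kappa(P)=\sum_{i=0}^n\abs{a_ix^i}/\abs{P(x)}$. The outer inequality below
is~\cite[Thm.~1]{effm26}.

\begin{theorem}
\label{thm:horner}
Let $P(x)\ne0$ and $0<\lambda<1$. Under $\SR_{p,r}$ with fresh random bits and
no underflow or overflow, with probability at least $1-\lambda$,
\begin{align*}
\frac{\abs{\widehat P(x)-P(x)}}{\abs{P(x)}}
&\le\kappa(P)\,U_{2n}\\
&\le\kappa(P)\Bigl(\sqrt{u_p\gamma_{4n}(u_p)}\sqrt{\ln(2/\lambda)}
+\gamma_{2n}(u_p+u_{p+r})-\gamma_{2n}(u_p)\Bigr),
\end{align*}
where $U_{2n}$ is defined in~\eqref{eq:U}.
\end{theorem}

\begin{proof}
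Unrolling~\eqref{eq:horner} gives the standard
expression~\cite[Sec.~5.1]{high02}
\[
\widehat P(x)=\sum_{i=0}^na_ix^i
\prod_{k=\max\{1,\,2(n-i)\}}^{2n}(1+\delta_k).
\]
Apply Lemma~\ref{lem:main} with $c_i=a_ix^i$ and $m=2n$, and then
use~\eqref{eq:bias}.
\end{proof}

\begin{remark}
The factor $\frac12$ in~\eqref{eq:U} appears because the two possible values of
a rounding error are at most $u_p$ apart, whereas $[-u_p,u_p]$ has length
$2u_p$. The same fact gives the variance bound $u_p^2/4$
in~\cite[Sec.~3]{effm25}.
\end{remark}

\begin{remark}
Evaluation with fused multiply-add instructions is left for future work
in~\cite[Rem.~3]{effm26}. In that case the recurrence is
$\widehat v_j=(\widehat v_{j-1}x+a_{n-j})(1+\delta_j)$, so each product has at
most $n$ factors. Under the hypotheses of Theorem~\ref{thm:horner},
Lemma~\ref{lem:main} bounds the relative error by $\kappa(P)\,U_n$ with
probability at least $1-\lambda$.
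\end{remark}

\section{Pairwise summation}
\label{sec:pairwise}

Pairwise summation evaluates $s=\sum_{i=1}^na_i$, with $a_i\in\FF$, along a
binary tree of depth $h=\lceil\log_2n\rceil$. Its worst-case error is analysed
by Higham~\cite{high93}, and bounds under classical SR are given
in~\cite{hi23,esop24,deps25}. Let $\widehat s$ be the computed sum and, for
$s\ne0$, let $\kappa(a)=\sum_{i=1}^n\abs{a_i}/\abs s$. The outer inequality
below is~\cite[Thm.~2]{effm26}, where $u_p$ is written as $u$ in the first term.

\begin{theorem}
\label{thm:pairwise}
Let $s\ne0$ and $0<\lambda<1$. Under $\SR_{p,r}$ with fresh random bits and no
underflow or overflow, with probability at least $1-\lambda$,
\[
\frac{\abs{\widehat s-s}}{\abs s}
\le\kappa(a)\,U_h
\le\kappa(a)\Bigl(\sqrt{u_p\gamma_{2h}(u_p)}\sqrt{\ln(2/\lambda)}
+\gamma_h(u_p+u_{p+r})-\gamma_h(u_p)\Bigr).
\]
\end{theorem}

\begin{proof}
The $k$th addition multiplies every term below it in the tree by $1+\delta_k$.
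Hence
\[
\widehat s=\sum_{i=1}^na_i\prod_{k\in K_i}(1+\delta_k),
\]
where $K_i$ consists of the at most $h$ additions on the path from $a_i$ to the
root. Apply Lemma~\ref{lem:main} with $c_i=a_i$ and $m=h$, and then
use~\eqref{eq:bias}.
\end{proof}

\begin{remark}
For fixed $\lambda$ and $mu_p\le1$, we have
$U_m=\mathcal O(\sqrt m\,u_p+m\,u_{p+r})$, and these two terms balance at
$r\approx(\log_2m)/2$. This is the rule of thumb proposed
in~\cite[Rem.~4]{effm26} for chains of length at most $m$.
Lemma~\ref{lem:main} supplies the underlying upper bound for every computation
of the form~\eqref{eq:form}, including inner products and arbitrary summation
trees. It does not cover repeated or inverted rounding factors, which arise when
a computed value is squared or used as a divisor.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With fresh random bits and no underflow or overflow, the bounds of~\cite{effm26}
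follow from an exponential moment estimate for one product of rounding factors
and from convexity. Apart from the condition number, the only feature of the
algorithm that enters is the largest number of factors in a product: $2n$ for
Horner's algorithm and $\lceil\log_2n\rceil$ for pairwise summation. Numerical
experiments with both algorithms can be found in~\cite[Sec.~5]{effm26}.

\end{document}
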